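# The Asymptotic Variance of Explicit Loss Estimators, One Link at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu's explicit estimators for multicast loss tomography are asymptotically Gaussian, with a variance that equals, to first order, the sum of the loss rates on the path being estimated. The existing proof expands a gradient and a block covariance matrix and then cancels their terms. We prove the theorem without computing either. The variance is a smooth function of the loss rates, so its linear part is determined by the networks that have a single lossy link. In such a network the estimator is either a sample mean or the constant 1. The argument covers every tree and every degree of correlation, and it extends to all smooth estimators that are exact at the true means, including the maximum likelihood estimator.

## I. Introduction

Loss tomography infers the loss rates inside a network from probes observed at its edge. For a multicast tree, Cáceres, Duffield, Horowitz and Towsley [1] obtained the maximum likelihood estimator (MLE) and expanded its asymptotic variance for small loss rates. The MLE is a root of a polynomial whose degree grows with the number of children of a node. Duffield, Horowitz, Lo Presti and Towsley [2] found an explicit estimator with the same variance to first order. Zhu [3] placed it in a family of explicit estimators, one for each degree of correlation. The main result on this family, Theorem 8 of [3], states that all of its members are asymptotically Gaussian with that same first-order variance.

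The proof in [3] follows the method of [2]. It computes the covariance of every pair of statistics in the estimator and expands these covariances with a lemma from [2]. It then differentiates the estimator and counts subsets to show that a quadratic form vanishes. Later work [4] gives variance formulae based on Fisher information, but these do not yield the theorem (Section V-B). A remark in [5, Sec. II] says that most known estimators do at least as well to first order.

This paper makes two contributions:

- a short proof of the full theorem, which uses only the standard limit theorems and Taylor's theorem and computes no covariance or derivative of the estimator; and
- an extension of the proof to all smooth estimators that are exact at the true means, which makes the remark in [5] precise and includes the comparison with the MLE.

The estimators, the small-loss expansion and the use of the delta method come from [1]–[3]. What we add is the reduction to one lossy link, which we have not seen used for this purpose.

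Section II gives the model, and Section III the estimators and the idea of the proof. Section IV proves the theorem. Section V treats other estimators and two related claims, and Section VI concludes.

## II. Assumption, Notation and Statistics

### A. Assumption

A source at the root $v_0$ of a finite tree multicasts $n$ probes to receivers at the leaves. The links are numbered $1,\dots,m$, and link $l$ ends at node $v_l$. A probe that arrives at link $l$ passes it with probability $\alpha_l\in(0,1]$, independently over links and probes. Lossless links are allowed.

### B. Notation

The loss rate of link $l$ is $\bar\alpha_l=1-\alpha_l$. We write $\bar\alpha$ for the vector of loss rates and $\|\bar\alpha\|=\max_l\bar\alpha_l$. The subtree consisting of link $j$ and everything below it is $T(j)$, and its set of receivers is $R(j)$.

Fix a node $v_k$ whose set of children $d_k$ has at least two members. Let $a(k)$ be the set of links on the path from $v_0$ to $v_k$, including link $k$, and put

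$$
A_k=\prod_{l\in a(k)}\alpha_l,\qquad s_k=\sum_{l\in a(k)}\bar\alpha_l .
$$

The parameter to be estimated is the pass rate $A_k$. The collection of $i$-element subsets of $d_k$ is denoted by $S_k(i)$.

### C. Statistics

For one probe, let $u_j=1$ if some receiver in $R(j)$ observes it, and $u_j=0$ otherwise. For nonempty $x\subseteq d_k$, put

$$
u_x=\prod_{j\in x}u_j,\qquad \gamma_j=E(u_j),\qquad \xi_x=E(u_x).
$$

The averages of $u_j$ and $u_x$ over the $n$ probes are $\hat\gamma_j$ and $\hat\xi_x$. The latter is written $I_k(x)/n$ in [3].

## III. Problem Formulation and Analysis

### A. Explicit Estimators

If a probe does not reach $v_k$, then $u_j=0$ for all $j\in d_k$. Given that it does, these variables are independent with means $\gamma_j/A_k$. Hence

$$
\xi_x=A_k^{\,1-|x|}\prod_{j\in x}\gamma_j>0. \tag{1}
$$

Sum (1) over $x\in S_k(i)$, solve for $A_k$, and replace means by averages. This gives the estimators of [3, Theorem 3]:

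$$
\hat A_k(i)=\left(\frac{\sum_{x\in S_k(i)}\prod_{j\in x}\hat\gamma_j}{\sum_{x\in S_k(i)}\hat\xi_x}\right)^{\frac1{i-1}},\qquad 2\le i\le |d_k|. \tag{2}
$$

The case $i=|d_k|$ is the estimator of [2]. Since $\xi_x>0$, the denominator is almost surely positive for all large $n$. The value assigned to (2) when the denominator vanishes therefore affects no limit below, and we disregard that event.

### B. Problem and Direction

We need one textbook fact, which combines the strong law of large numbers, the central limit theorem and the delta method [6, Chs. 2–3].

**Delta method.** *Let $\hat W$ be the average of $n$ independent copies of a bounded random vector $W$ with mean $\mu$, and let $F$ be continuously differentiable near $\mu$. Then $F(\hat W)\to F(\mu)$ almost surely, and $\sqrt n\,(F(\hat W)-F(\mu))$ converges in distribution to $N(0,v)$, where*

$$
v=E\Big[\big(\nabla F(\mu)\cdot(W-\mu)\big)^2\Big]. \tag{3}
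$$

The covariance matrix of $W$ may be singular, and $N(0,0)$ is the point mass at 0.

The work in [3] lies in evaluating (3). We use (3) only to see that $v$ is smooth, that is, infinitely differentiable, in $\bar\alpha$. The linear part of a smooth function at the origin is determined by its values on the coordinate axes. On an axis only one link loses probes, and $v$ can be read from the estimator itself.

## IV. Properties of the Explicit Estimators

The following theorem contains Theorem 8 of [3], together with the consistency asserted in its Theorem 6.

**Theorem 1.** *Let $2\le i\le|d_k|$. For every $\bar\alpha\in[0,1)^m$, as $n\to\infty$, the estimate $\hat A_k(i)$ converges to $A_k$ almost surely, and $\sqrt n\,(\hat A_k(i)-A_k)$ converges in distribution to $N(0,v(\bar\alpha))$. The variance satisfies*

$$
v(\bar\alpha)=s_k+O(\|\bar\alpha\|^2),
$$

*where, for $\|\bar\alpha\|\le 1/2$, the implied constant depends only on the tree.*

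*Proof.* There are three steps.

1) *The limit exists and its variance is smooth.* Let $W$ list the variables $u_j$, $j\in d_k$, and $u_x$, $x\in S_k(i)$, and let $\mu=E(W)$. Formula (2) has the form $F(\hat W)$, where $F$ is smooth wherever all of its arguments are positive. By (1), the entries of $\mu$ are positive and $F(\mu)=A_k$. The delta method gives both convergence statements, with $v$ as in (3).

   The vector $W$ takes finitely many values. Their probabilities, and hence the entries of $\mu$, are polynomials in $\bar\alpha$. So (3) is a finite sum that is smooth on the open set where the entries of $\mu$ are positive. This set contains $[0,1)^m$.

2) *One lossy link.* Let $\bar\alpha_l=t\in[0,1)$, and let all other loss rates be 0. Step 1 applies to this network, so we may identify $v$ by finding the limiting distribution directly.

   - Suppose $l\in a(k)$. Every $u_j$ and every $u_x$ equals the indicator $b$ that the probe passes link $l$. If $\hat b$ is its average over the probes, then (2) reads
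     $$\hat A_k(i)=\big(\hat b^{\,i}/\hat b\big)^{1/(i-1)}=\hat b .$$
     This is a Bernoulli sample mean with expectation $A_k=1-t$, so $v=t(1-t)$.
   - Suppose $l\notin a(k)$. Every probe reaches $v_k$, and $l$ lies in at most one of the subtrees $T(j)$, $j\in d_k$. Thus all the $u_j$, with at most one exception, are identically 1. It follows that $\hat\xi_x=\prod_{j\in x}\hat\gamma_j$ for every $x$. Hence $\hat A_k(i)=1=A_k$, and $v=0$.

3) *Expansion.* By step 2, $v(0)=0$, and $\partial v/\partial\bar\alpha_l$ at the origin is 1 for $l\in a(k)$ and 0 otherwise. By step 1, the second derivatives of $v$ are bounded on $[0,1/2]^m$. Taylor's theorem gives $v(\bar\alpha)=\sum_{l\in a(k)}\bar\alpha_l+O(\|\bar\alpha\|^2)$. ∎

Since the proof does not count subsets, it also applies when the terms of (2) are weighted or omitted.

**Corollary 1.** *Multiply the term for $x$ in both sums of (2) by a fixed weight $w_x\ge0$, where the weights are not all zero. Theorem 1 still holds, with a constant that may also depend on the weights. In particular, it holds for each local estimator*

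$$
\Big(\prod_{j\in x}\hat\gamma_j\Big/\hat\xi_x\Big)^{1/(|x|-1)},\qquad x\subseteq d_k,\ |x|\ge2 .
$$

*Proof.* Identity (1) and the identities in step 2 hold for each $x$ separately, so the three steps are unchanged. A single nonzero weight gives a local estimator. ∎

### A. Example

As a check, we evaluate (3) for the network used in [2], [3]. Node $v_k$ is joined to the source by one link and has three leaf children, and all four links have pass rate $\alpha$. Here $\bar\alpha$ denotes the number $1-\alpha$. Write $u_j=bz_j$, where $b,z_1,z_2,z_3$ are independent Bernoulli variables with mean $\alpha$. For $i=2$,

$$
\nabla F(\mu)\cdot W=\frac{2}{3\alpha}\sum_j u_j-\frac1{3\alpha^2}\sum_{j<j'}u_ju_{j'}
=b\Big(1-\frac1{3\alpha^2}\sum_{j<j'}(z_j-\alpha)(z_{j'}-\alpha)\Big).
$$

The three products in the last sum have mean 0 and variance $\alpha^2\bar\alpha^2$, and they are uncorrelated. Therefore

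$$
v=\alpha\bar\alpha+\frac{\bar\alpha^2}{3\alpha}=\bar\alpha-\frac23\bar\alpha^2+O(\bar\alpha^3).
$$

This agrees with Theorem 1 and with the expansion reported in [3].

## V. Estimator Evaluation

### A. Other Estimators

Step 2 has an explanation that does not depend on the form of (2). With one lossy link, the empirical distribution of the observations is itself a distribution of the model. So it is enough that the estimator returns $A_k$ when it is given exact means. This property is the classical notion of Fisher consistency [7].

**Theorem 2.** *Let $W$ be any vector-valued function of the receivers' observations of one probe, with mean $\mu(\bar\alpha)$. Let $F$ be smooth near $\mu(0)$, and suppose that $F(\mu(\bar\alpha))=A_k$ for all sufficiently small loss rates. Then, for all sufficiently small loss rates, $\sqrt n\,(F(\hat W)-A_k)$ is asymptotically Gaussian with mean 0 and variance $s_k+O(\|\bar\alpha\|^2)$.*

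*Proof.* As in step 1, the limit is Gaussian and its variance (3) is smooth near $\bar\alpha=0$. Suppose only link $l$ is lossy, with a small loss rate $t$. Then $W$ takes a fixed value $w$ when the probe passes $l$ and a fixed value $w'$ when it does not. If $\hat t$ is the fraction of probes lost on $l$, then

$$
\mu=(1-t)w+tw',\qquad \hat W=(1-\hat t)w+\hat t\,w'.
$$

Thus $\hat W$ is the exact mean of $W$ in the network with $t$ replaced by $\hat t$. Since $\hat t\to t$, the hypothesis applies to that network for all large $n$, almost surely. It gives $F(\hat W)=1-\hat t$ if $l\in a(k)$, and $F(\hat W)=1$ otherwise. The variances are again $t(1-t)$ and 0, and step 3, applied on a small cube, finishes the proof. ∎

For loss rates in $(0,1)$, the MLE is strongly consistent and, almost surely for large $n$, solves

$$
1-\frac{\gamma_k}{A}-\prod_{j\in d_k}\Big(1-\frac{\gamma_j}{A}\Big)=0 \tag{4}
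$$

with each $\gamma$ replaced by $\hat\gamma$ [1]. We can now recover its first-order variance, which is due to [1], [2].

**Corollary 2.** *For small positive loss rates, the asymptotic variance of the MLE of $A_k$ is $s_k+O(\|\bar\alpha\|^2)$. Hence every $\hat A_k(i)$ matches the MLE to first order.*

*Proof.* When $A$ and all the $\gamma$'s equal 1, the left side of (4) is 0. Its derivative in $A$ is 1 there, because the product has at least two vanishing factors. By the implicit function theorem, for $\gamma$'s near 1 there is a unique root near 1, and it is a smooth function $F$ of the $\gamma$'s.

The true $A_k$ solves (4). Indeed, $1-\gamma_k/A_k$ and $\prod_{j\in d_k}(1-\gamma_j/A_k)$ both equal the probability that $R(k)$ misses a probe, given that the probe reached $v_k$. So Theorem 2 applies to $F$, with $W$ listing $u_k$ and the $u_j$, $j\in d_k$. Being a consistent root, the MLE equals $F(\hat W)$ for all large $n$, almost surely. ∎

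### B. Unbiasedness and Fisher Information

Two claims in the literature might appear to offer other short routes to Theorem 1. Neither can be used.

First, [3] deduces consistency from unbiasedness for finite $n$. However, no real-valued statistic is unbiased for $A_k$ at all pass rates. Its expectation is a polynomial in the pass rates, so it would equal $A_k$ identically, even when $\alpha_j=0$ for all $j\in d_k$. In that case the distribution of the observations does not depend on $\alpha_k$, whereas $A_k$ does. Step 1 proves consistency without this claim.

Second, [4, Theorem 9] assigns to a local estimator the variance $A_k(1-A_k\psi)/\psi$, where $\psi=\xi_x/A_k$. This is the reciprocal of the Fisher information in $u_x$ when $\psi$ is known, and it differs from the asymptotic variance of the estimator. For instance, let the only lossy link have loss rate $t>0$ and end at a leaf in $x$. The formula then gives $t/(1-t)$, while step 2 shows that the estimator equals 1 whenever it is defined.

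## VI. Conclusion

The first-order variance of the explicit estimators follows from two observations. The asymptotic variance is smooth in the loss rates, and with one lossy link the estimators return exactly the fraction of probes that reach the node of interest. These observations replace the covariance lemma, the gradient and the matrix cancellation of the earlier proof. They hold for every smooth Fisher-consistent estimator, so the asymptotic variances of such estimators can differ only from the second order onward.
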